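\documentclass[11pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[text={6.5in,9.2in},centering]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\U{\mathcal{U}}
\def\RR{\mathbb{R}}
\def\one{\mathbf{1}}
\def\Lk{\operatorname{Lk}}
\def\RF{\operatorname{RF}}
\def\supp{\operatorname{supp}}

\begin{document}

\begin{center}
\textbf{\Large Why do mandatory codewords rule out local obstructions?}
\medskip

Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
A neural code lists the groups of neurons that are active together. Local obstructions are topological certificates that a code cannot come from convex open receptive fields. Curto, Gross, Jeffries, Morrison, Omar, Rosen, Shiu, and Youngs proved that a code has no local obstructions exactly when it contains its {\it mandatory} codewords, the faces of its simplicial complex with non-contractible links. We give a shorter proof of their theorem. The code is realized by the nonnegative vectors whose supports are codewords. If all mandatory codewords are present, a downward induction shows that this realization is a good cover, and a good cover has no local obstructions. The only result quoted in the proof is the classical Nerve lemma, and no lemmas relating different links are needed.

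\medskip
\noindent \textbf{Keywords:} neural code, local obstruction, mandatory codeword, good cover, Nerve lemma

\section{Introduction}\label{sec:intro}

A place cell in the hippocampus fires when an animal visits a particular region of its surroundings \cite{OKeefe}. These regions, called receptive fields, are roughly convex, and their geometry limits which sets of cells can be active together. One would like to recognize such limits from neural activity alone, without knowing the receptive fields \cite{neural-ring}.

The basic test is due to Giusti and Itskov \cite{no-go}, who showed that a code with convex open receptive fields has no {\it local obstructions}. Curto et al.\ \cite{convex} reduced this test to checking a list of mandatory codewords. The absence of local obstructions does not imply convexity \cite{LSW}, but the criterion of \cite{convex} is so convenient that recent papers take it as the definition \cite{four,Liu}.

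In this note we give a short proof of that criterion. The result is stated in Section~\ref{sec:main-results} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:local} defines local obstructions and recalls the Nerve lemma, and Section~\ref{sec:proof} contains the proof.

\subsection{Codes and their realizations}

A {\it code} on $n$ neurons is a collection $\C$ of subsets of $[n]=\{1,\ldots,n\}$, called {\it codewords}. As in \cite{convex}, every code is assumed to contain $\emptyset$. In examples we write $123$ for $\{1,2,3\}$.

Let $\U=\{U_1,\ldots,U_n\}$ be open subsets of a topological space $X$. The {\it codeword at} $x\in X$ is $\{i \mid x\in U_i\}$, and $\U$ is a {\it realization} of $\C$ if $\C$ is the set of codewords at points of $X$. For nonempty $\sigma\subseteq[n]$, put $U_\sigma=\bigcap_{i\in\sigma}U_i$. We call $\U$ a {\it good cover} if each $U_\sigma$ is empty or contractible.

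\subsection{Preliminaries}

A {\it simplicial complex} $\Delta$ is a nonempty collection of subsets of $[n]$, its {\it faces}, that is closed under taking subsets. Maximal faces are {\it facets}. The {\it restriction} of $\Delta$ to a set $\rho$ and the {\it link} of a face $\sigma$ are
\[
\Delta|_\rho=\{\omega\in\Delta \mid \omega\subseteq\rho\},
\qquad
\Lk_\sigma(\Delta)=\{\omega\subseteq[n]\setminus\sigma \mid \sigma\cup\omega\in\Delta\}.
\]
Topological terms applied to a complex refer to its geometric realization. The link of a facet is $\{\emptyset\}$, which is the empty space and is not contractible.

The subsets of the codewords of $\C$ form a simplicial complex $\Delta(\C)$. In any realization of $\C$, we have $U_\sigma\neq\emptyset$ if and only if $\sigma\in\Delta(\C)$.

\subsection{Summary of main results}\label{sec:main-results}

We prove the following theorem in full. Local obstructions are defined in Section~\ref{sec:RF}.

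\begin{theorem}[{Curto et al.\ \cite[Theorem 1.3]{convex}}]\label{thm:main}
Let $\Delta$ be a simplicial complex, and set
\[
\C_{\min}(\Delta)=\{\sigma\in\Delta \mid \Lk_\sigma(\Delta)\text{ is not contractible}\}\cup\{\emptyset\}.
\]
Then
\begin{itemize}
\item[(i)] the code $\C_{\min}(\Delta)$ has simplicial complex $\Delta$, and
\item[(ii)] a code $\C$ with $\Delta(\C)=\Delta$ has no local obstructions if and only if $\C\supseteq\C_{\min}(\Delta)$.
\end{itemize}
No other code has these two properties. In particular, $\C_{\min}(\Delta)$ is the unique minimal code with simplicial complex $\Delta$ and no local obstructions.
\end{theorem}

The elements of $\C_{\min}(\Delta)$ are the {\it mandatory codewords}. The substance of the theorem is the ``if'' direction of (ii). Its hypothesis concerns links in $\Delta$, whereas local obstructions concern links in restrictions of $\Delta$.

We avoid comparing these two kinds of links by building a space. Think of a vector $x$ as a list of firing rates, with support $\supp x=\{i \mid x_i\neq0\}$, and allow exactly the firing rates that $\C$ permits:
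\begin{equation}\label{eq:support}
X=\{x\in[0,\infty)^n \mid \supp x\in\C\},
\qquad
U_i=\{x\in X \mid x_i>0\}.
\end{equation}
The sets $U_i$ are open in the metric space $X$, and the codeword at $x$ is $\supp x$. Since $X$ contains the indicator vector $\one_c$ of every codeword $c$, this is a realization of $\C$. We call it the {\it support realization}. When $\sigma$ is a codeword, $U_\sigma$ is star-shaped. When $\sigma$ is a missing face, $U_\sigma$ is covered by the sets $U_{\sigma\cup\{i\}}$ with $i\notin\sigma$, and the nerve of this cover is $\Lk_\sigma(\Delta)$. The proof is an induction on these two facts.

\paragraph{Relation to earlier work.}
The original proof enlarges a local obstruction one vertex at a time. It decomposes a link into a restricted link and a cone, compares homotopy types, and decides at each step whether the new vertex should be added to $\sigma$ or to its complement \cite[Lemma 4.1, Corollaries 4.2 and 4.3, Lemma 4.4]{convex}. None of these four statements is needed here. We use only the Nerve lemma, on which the notion of local obstruction already rests.

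The closest work is that of Chen, Frick, and Shiu \cite[Theorem 3.13]{CFS}, who proved that a code with no local obstructions has a good cover. They take Theorem~\ref{thm:main} as known, but their construction offers a second route to it. The realization \eqref{eq:support} is the cone over their {\it code-complex realization}, and the contractibility of $U_\sigma$ for a codeword $\sigma$ is their observation \cite[Proposition 3.2]{CFS}. For missing faces they use a separate lemma on deleting faces from a contractible complex, proved in an appendix. They then thicken their sets to make them open in Euclidean space \cite[Lemma 3.7, Proposition 3.10]{CFS}. The sets are already open in $X$, however, so the Nerve lemma applies to them directly and can be used inductively. This removes both the deletion lemma and the thickening. To our knowledge, this induction is new.

Two complements, neither needed for Theorem~\ref{thm:main}, appear in the Supplementary Text. In S1 the same induction produces good covers by open subsets of $\RR^n$. In S2 we give a separate short argument for readers who prefer not to quote the Nerve lemma.

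\section{Examples}\label{sec:examples}

Both examples use the complex $\Delta$ with facets $123$, $134$, and $145$, taken from \cite[Example 2.2]{convex}. The link $\Lk_1(\Delta)$ is the path with edges $23$, $34$, and $45$.

\begin{example}\label{ex:good}
Let $\C=\C_{\min}(\Delta)=\{123,134,145,13,14,\emptyset\}$. In the support realization, $U_{13}$ and $U_{14}$ are star-shaped, and $U_{12}=U_{123}$, $U_{134}$, and $U_{15}=U_{145}$ are convex. Because $1\notin\C$, the sets $U_{12},U_{13},U_{14},U_{15}$ cover $U_1$. They form a good cover whose nerve is the path $\Lk_1(\Delta)$, so $U_1$ is contractible.
\end{example}

The next example shows why the theorem needs an argument: a local obstruction can occur at a face whose link in $\Delta$ is contractible.

\begin{example}
Remove $14$ from the code above. Every codeword containing $1$ now meets $235$, and $\Lk_1(\Delta|_{1235})$ consists of the edge $23$ and the isolated vertex $5$. Thus $(1,235)$ is a local obstruction, although $1$ is not mandatory. The support realization shows the cause, since $U_{14}$ has split into the two disjoint pieces $U_{134}$ and $U_{145}$.
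\end{example}

\section{Local obstructions and the Nerve lemma}\label{sec:local}

In this section $\C$ is a code, $\Delta=\Delta(\C)$, and $\U$ is a realization of $\C$.

\subsection{Local obstructions}\label{sec:RF}

\begin{definition}[\cite{convex}]
A {\it receptive field relationship} is a pair $(\sigma,\tau)$ of disjoint subsets of $[n]$ such that $\sigma\neq\emptyset$,
\[
U_\sigma\subseteq\bigcup_{i\in\tau}U_i,
\qquad\text{and}\qquad
U_\sigma\cap U_i\neq\emptyset\ \text{ for all } i\in\tau .
\]
The set of these pairs is denoted $\RF(\C)$. A {\it local obstruction} is a pair $(\sigma,\tau)\in\RF(\C)$ such that $\tau\neq\emptyset$ and $\Lk_\sigma(\Delta|_{\sigma\cup\tau})$ is not contractible.
\end{definition}

The displayed conditions say that every codeword containing $\sigma$ meets $\tau$, and that $\sigma\cup\{i\}\in\Delta$ for all $i\in\tau$. They therefore do not depend on the realization.

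Each missing face $\sigma\in\Delta\setminus\C$ gives such a pair. Let $\tau_\sigma$ be the vertex set of $\Lk_\sigma(\Delta)$. Then $\sigma\neq\emptyset$, some codeword contains $\sigma$, and every such codeword contains $\sigma$ properly and so meets $\tau_\sigma$. Hence
\begin{equation}\label{eq:missing}
(\sigma,\tau_\sigma)\in\RF(\C),\qquad \tau_\sigma\neq\emptyset,\qquad
\Lk_\sigma(\Delta|_{\sigma\cup\tau_\sigma})=\Lk_\sigma(\Delta).
\end{equation}

\subsection{The Nerve lemma}

The {\it nerve} of a finite family of sets $\{V_i\}_{i\in I}$ is the simplicial complex consisting of $\emptyset$ and the nonempty $\omega\subseteq I$ with $\bigcap_{i\in\omega}V_i\neq\emptyset$. The following is \cite[Corollary 4G.3]{Hatcher}, which applies because every subspace of a metric space is paracompact.

\begin{lemma}[Nerve lemma]
If finitely many open subsets of a metric space form a good cover, then their union is homotopy-equivalent to their nerve.
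\end{lemma}

The next lemma is the observation behind local obstructions \cite{no-go,convex}. What matters for us is that it assumes nothing about $U_\sigma$ itself.

\begin{lemma}\label{lem:cover}
Let $\U$ be a realization of $\C$ in a metric space, and let $(\sigma,\tau)\in\RF(\C)$ with $\tau\neq\emptyset$. If $U_\rho$ is contractible for every face $\rho\supsetneq\sigma$ of $\Delta$, then $U_\sigma\simeq\Lk_\sigma(\Delta|_{\sigma\cup\tau})$.
\end{lemma}

\begin{proof}
The open sets $U_{\sigma\cup\{i\}}$, $i\in\tau$, have union $U_\sigma$. Their intersection over a nonempty $\omega\subseteq\tau$ is $U_{\sigma\cup\omega}$, which is contractible if $\sigma\cup\omega\in\Delta$ and empty otherwise. So they form a good cover with nerve $\{\omega\subseteq\tau \mid \sigma\cup\omega\in\Delta\}=\Lk_\sigma(\Delta|_{\sigma\cup\tau})$, and the Nerve lemma applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

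\begin{proposition}\label{prop:key}
Let $\C$ be a code with simplicial complex $\Delta$. The following are equivalent:
\begin{itemize}
\item[(a)] $\C$ has no local obstructions;
\item[(b)] $\C\supseteq\C_{\min}(\Delta)$;
\item[(c)] the support realization \eqref{eq:support} of $\C$ is a good cover.
\end{itemize}
\end{proposition}

\begin{proof}
(a) $\Rightarrow$ (b). If $\sigma\in\C_{\min}(\Delta)\setminus\C$, then $(\sigma,\tau_\sigma)$ is a local obstruction by \eqref{eq:missing}.

(b) $\Rightarrow$ (c). We show that $U_\sigma$ is contractible for every nonempty $\sigma\in\Delta$, by downward induction on $|\sigma|$.

Suppose $\sigma\in\C$. For $x\in U_\sigma$ and $0\le t<1$, the vector $(1-t)x+t\one_\sigma$ has the same support as $x$, so it lies in $U_\sigma$. As $\one_\sigma\in U_\sigma$ too, $U_\sigma$ is star-shaped about $\one_\sigma$ and hence contractible.

Suppose $\sigma\notin\C$. By the induction hypothesis, Lemma~\ref{lem:cover} applies to the pair \eqref{eq:missing} and gives $U_\sigma\simeq\Lk_\sigma(\Delta)$. This link is contractible by (b).

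(c) $\Rightarrow$ (a). Let $(\sigma,\tau)\in\RF(\C)$ with $\tau\neq\emptyset$. Then $U_\sigma$ is nonempty, hence contractible, and $\Lk_\sigma(\Delta|_{\sigma\cup\tau})\simeq U_\sigma$ by Lemma~\ref{lem:cover}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Facets have non-contractible links, so $\C_{\min}(\Delta)$ is a subset of $\Delta$ containing every facet. This gives (i), and (ii) is the equivalence of (a) and (b). Suppose a code $\D$ also has properties (i) and (ii). Each of $\D$ and $\C_{\min}(\Delta)$ contains itself and so has no local obstructions. Each therefore contains the other, and $\D=\C_{\min}(\Delta)$.
\end{proof}

\section*{Supplementary Text}

\subsection*{S1 Good covers in Euclidean space}

The proof of Proposition~\ref{prop:key} works for any realization in a metric space in which $U_\sigma$ is contractible for every nonempty codeword $\sigma$. Here is one by open subsets of $\RR^n$. For nonempty $c\in\C$, let $B_c$ be the open convex set defined by $x_i>0$ for $i\in c$ and $x_i>x_j$ for $i\in c$, $j\notin c$. Put
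\[
W_i=\bigcup_{i\in c\in\C}B_c .
\]
If $B_c$ meets $B_{c'}$, then $c$ and $c'$ are nested, since $i\in c\setminus c'$ and $j\in c'\setminus c$ would give $x_i>x_j>x_i$. So the codeword at $x$ is the largest $c$ with $x\in B_c$, or $\emptyset$ if there is none. The codeword at $\one_c$ is $c$ for each $c\in\C$. Hence the $W_i$ realize $\C$, and $W_\sigma$ is the union of the $B_c$ with $c\supseteq\sigma$.

Let $\sigma$ be a nonempty codeword. Then $\one_\sigma$ lies in $B_\sigma$, and it satisfies the weak form of the inequalities defining $B_c$ whenever $c\supseteq\sigma$. Thus $W_\sigma$ is star-shaped about $\one_\sigma$. It follows that $\C$ has no local obstructions if and only if $\{W_i\}$ is a good cover. This recovers the good-cover theorem of \cite[Theorem 3.13]{CFS}, with sets in $\RR^n$ where that paper uses $\RR^{n-1}$.

\subsection*{S2 An argument without the Nerve lemma}

The implication (b) $\Rightarrow$ (a) of Proposition~\ref{prop:key} can also be deduced from two immediate consequences of the definition of contractibility. A retract of a contractible space is contractible. The cone over a contractible complex retracts onto its base, because a contraction of the base descends to the cone. Deleting poset elements with contractible links, as we do below, is a standard device (see \cite[Section 3]{BM}).

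For a family $F$ of sets, let $\|F\|$ be the complex of chains in $F$. For $\omega\in\Delta$, the complex $L_\omega=\|\{\eta\in\Delta \mid \eta\supsetneq\omega\}\|$ is the barycentric subdivision of $\Lk_\omega(\Delta)$.

Assume (b), and let $(\sigma,\tau)\in\RF(\C)$ with $\tau\neq\emptyset$. Let $P$ be the set of faces containing $\sigma$, and let $Q$ consist of those members of $P$ that meet $\tau$. No $\omega\in P\setminus Q$ is a codeword, so each such $L_\omega$ is contractible. Delete the members of $P\setminus Q$ one at a time, smallest first. When $\omega$ is deleted, its proper subsets in $P$ are already gone, since they also miss $\tau$, and its proper supersets are all still present. The chains through $\omega$ thus span a cone that meets the remaining complex exactly in its base $L_\omega$. Retract this cone onto $L_\omega$ and fix the rest. Composing these maps retracts $\|P\|$ onto $\|Q\|$.

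Finally, the order-preserving map $\eta\mapsto\eta\cap(\sigma\cup\tau)$ retracts $Q$ onto $\{\eta\in\Delta \mid \sigma\subsetneq\eta\subseteq\sigma\cup\tau\}$, whose complex of chains is the barycentric subdivision of $\Lk_\sigma(\Delta|_{\sigma\cup\tau})$. This link is therefore a retract of $\|P\|$, which is a cone with apex $\sigma$. Hence it is contractible, and $(\sigma,\tau)$ is not a local obstruction. \qed

\end{document}
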